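# A Binary Instrument Suffices for Prediction Under Nonignorable Missingness Without a Parametric Propensity Score

Claude

*Autonomous unpublished manuscript*

**Abstract:** When a continuous response is missing not at random and the instrument is discrete, existing prediction sets of oracle length need a correct parametric model for the effect of the response on nonresponse. This paper removes that requirement. The odds of nonresponse are $g(\mathbf U)q(Y)$, both functions are nonparametric, and the instrument is binary. We show that $q$ is identified for generic distributions, and under explicit conditions on the respondents' outcome law. Given a known bound on $q$, however large, we construct sets that asymptotically have exact conditional coverage and are no longer than the oracle interval. In an exponential family class, the minimax rate of the coverage error of intervals is the same as if $g$ were known. Finally, we determine exactly which working models for $q$ allow the highest density set to be attained. A procedure that attains its length under the working model, and stays valid when that model is wrong, exists if and only if the model is relatively compact in $L^1$.

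*Key words and phrases:* Conditional coverage; Highest density set; Identification; Minimax rate; Nonresponse instrument.

## 1. Introduction

In clinical follow-up studies and income surveys, the chance that a response is recorded often depends on the response itself. Such missingness is called nonignorable. The respondents are then a biased sample, and a prediction set fitted to them can undercover a new subject. The usual remedy is a nonresponse instrument, or shadow variable. This is a covariate $Z$ that is related to the response $Y$ but does not affect nonresponse given $Y$ and the other covariates $\mathbf U$. Available instruments are often coarse. In the analysis of CD4 counts by Yi et al. (2026), they are gender and race.

Nonparametric identification with an instrument rests on completeness (d'Haultfœuille, 2010; Miao et al., 2024), which cannot hold when $Y$ is continuous and $Z$ takes finitely many values. Work on that case therefore keeps a parametric component. Shao and Wang (2016) write the odds of nonresponse as $g(\mathbf U)q(Y,\boldsymbol\gamma)$ with $\boldsymbol\gamma$ finite-dimensional. Zhao and Ma (2022) specify the outcome regression instead. Beppu and Morikawa (2023) use a monotone likelihood ratio together with two parametric models. Li et al. (2023) need no parametric model, but their estimators concern means that have a representer in terms of the instrument.

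For prediction, Yi et al. (2026) combine the Shao–Wang model with weighted conformal prediction (Tibshirani et al., 2019) and density-based scores (Izbicki et al., 2022). Their sets have asymptotic conditional coverage and approach the highest predictive density (HPD) set, provided that the propensity score is consistently estimated. They leave open how to relax the correct specification of the mechanism. Other approaches give up oracle length. Jin et al. (2023) guard against the worst case under an odds-ratio bound. Lee et al. (2026) work under partial identification with a different kind of instrument, one that is conditionally independent of $Y$.

This paper answers the question of Yi et al. for the parametric component of their model, and makes three contributions.

First, we show that the parametric form of $q$ is not needed for identification. A binary instrument eliminates $g$ and leaves one linear equation for $q$ at each value of $\mathbf U$. Continuous covariates thus supply the missing variation, although their effect on nonresponse is unrestricted. To our knowledge, identification of a nonparametric $q$ from a binary instrument has not been established before.

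Second, we construct prediction sets with asymptotically exact conditional coverage and at most the length of the oracle interval. No smoothness is assumed of $g$, $q$ or the outcome density. We also find the minimax rate of the coverage error of intervals in an exponential family class.

Third, we give a necessary and sufficient condition on an arbitrary working model for $q$ under which the HPD length can be attained without losing coverage. Our procedure succeeds whenever any procedure does. Monotonicity of $q$ is enough, whereas infinite differentiability is not.

Several of our tools come from elsewhere. Iterating the shift produced by a discrete instrument goes back to Torgovitsky (2015) and d'Haultfœuille and Février (2015), and genericity of completeness was studied by Andrews (2017). Our estimator is a quasi-solution in the sense of Ivanov (1962); see also Newey and Powell (2003). Unions of intervals were used as a benchmark by Gao et al. (2025). Our necessity proof adapts the oscillation and category arguments for conditional independence testing of Sutherland (2026); see also Shah and Peters (2020) and Boeken et al. (2026). The instability it exploits is related to results of Bakushinskii (1984) and Deaner (2019), but our instrument is exactly valid.

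Section 2 presents the method, Section 3 states the results, and Section 4 discusses their scope. The proofs follow in the Supplementary Materials.

## 2. Proposed Method

### 2.1 Setup and Motivation

Let $Y\in[0,1]$ and $\mathbf X=(\mathbf U,Z)$, where $\mathbf U\in[0,1]^p$, $p\ge1$, and $Z\in\{0,1\}$. A richer instrument can be coarsened to two levels. Let $\delta=1$ if $Y$ is observed and $\delta=0$ otherwise. We assume that

$$\mathbb P(\delta=1\mid \mathbf X,Y)=\pi(\mathbf U,Y)=\frac1{1+g(\mathbf U)q(Y)}.\tag{2.1}$$

We call $q$ the *tilt*. For a known $\Gamma>1$, it belongs to

$$\mathcal T=\Big\{q:\ \Gamma^{-1}\le q\le\Gamma,\ \int_0^1q=1\Big\}.$$

The case $q\equiv1$ is missingness at random. From $n$ independent copies of $(\mathbf X,\delta Y,\delta)$, we seek a set $\widehat C(\mathbf X_{n+1})$ that covers a new response $Y_{n+1}$ with probability $1-\alpha$, where $0<\alpha<1$. Its Lebesgue measure is written $|\widehat C|$.

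Densities in $\mathbf x$ are taken with respect to the uniform distribution on $[0,1]^p\times\{0,1\}$. Let $f(\mathbf x,y)$ be the joint density. The observed law consists of the respondents' subdensity $r=f\pi$ and the nonrespondents' subdensity

$$a(\mathbf x)=g(\mathbf u)\langle r,q\rangle(\mathbf x),\qquad\text{where }\langle r,h\rangle(\mathbf x)=\int_0^1r(\mathbf x,y)h(y)\,dy.\tag{2.2}$$

### 2.2 An Estimating Equation for the Tilt

Let $b(\mathbf u)=a(\mathbf u,1)/\{a(\mathbf u,0)+a(\mathbf u,1)\}$. Define the operator

$$Bh(\mathbf u)=\{1-b(\mathbf u)\}\langle r,h\rangle(\mathbf u,1)-b(\mathbf u)\langle r,h\rangle(\mathbf u,0),\tag{2.3}$$

which depends only on the observed law. By (2.2), $Bh=0$ if and only if, for almost every $\mathbf u$,

$$\langle r,h\rangle(\mathbf u,1)\,\langle r,q\rangle(\mathbf u,0)=\langle r,h\rangle(\mathbf u,0)\,\langle r,q\rangle(\mathbf u,1).\tag{2.4}$$

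In particular $Bq=0$, that is, $\mathbb E[\delta q(Y)\{Z-b(\mathbf U)\}\mid\mathbf U]=0$. This equation does not involve $g$, and $\mathbf U$ appears in it as an instrument would. Once $q$ is known, the tilting formula (Kim and Yu, 2011) gives

$$f(y\mid\mathbf x)=\frac{r(\mathbf x,y)}{\langle r,1\rangle(\mathbf x)+a(\mathbf x)}\left\{1+\frac{a(\mathbf x)q(y)}{\langle r,q\rangle(\mathbf x)}\right\}.\tag{2.5}$$

### 2.3 Prediction Sets

An approximate solution of $Bq=0$ need not be close to $q$ in $L^1$. We show only that it is close in the distance

$$d(q,q')=\sup_{0\le t\le1}\Big|\int_0^t(q-q')\Big|.$$

This distance metrizes weak* convergence on $\mathcal T$ and makes $\mathcal T$ compact. It controls the probabilities of intervals, but not those of highly fragmented sets. We therefore limit the number of intervals in the prediction set.

The limit is set by a *working model* $\mathcal Q\subset\mathcal T$, such as the exponential tilts or all monotone tilts. The better the model fits, the more intervals we allow. The model is used for nothing else.

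**Algorithm 1.** *Input:* the data, a test point $\mathbf x$, the level $\alpha$, the bound $\Gamma$, a working model $\mathcal Q$, and integers $K_0\ge1$ and $J_n$, with $J_n\to\infty$ and $J_n^{p+1}/n\to0$.

1. Estimate $r$ and $a$ by histograms $\widehat r$ and $\widehat a$ with cells of side $1/J_n$. Substitute them in (2.3) to obtain $\widehat B$, with $0/0=0$.
2. Let $\widetilde q$ minimize $\|\widehat Bq'\|_1$ over the $q'\in\mathcal T$ that are constant on each of the $J_n$ bins. This is a linear program.
3. Substitute $(\widehat r,\widehat a,\widetilde q)$ in (2.5) to obtain $\widetilde f(\cdot\mid\mathbf x)$. Use the uniform density if $\langle\widehat r,1\rangle(\mathbf x)=0$.
4. Set $\rho_n=d(\widetilde q,\mathcal Q)+1/n$ and $K_n=K_0+\lfloor\rho_n^{-1/2}\rfloor$. If $\mathcal Q$ is empty, set $K_n=K_0$.

*Output:* a shortest union $\widehat C(\mathbf x)$ of at most $K_n$ intervals with $\widetilde f(\cdot\mid\mathbf x)$-mass $1-\alpha$.

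The data enter only through finitely many cell counts, so any fixed rule for breaking ties is measurable.

## 3. Theoretical Results

We begin with two assumptions.

**Assumption 1.** Model (2.1) holds with $q\in\mathcal T$. The functions $f$ and $g$ are bounded away from $0$ and $\infty$ by unknown constants.

**Assumption 2.** Every bounded $h$ with $Bh=0$ is a multiple of $q$.

For $\Lambda>1$, let $S_\Lambda$ be the set of pairs $(r,g)$ with values in $[1/\Lambda,\Lambda]$. It is a complete metric space under the $L^1$ distance. Write $P_{r,g,q}$ for the law with propensity (2.1) and joint density proportional to $r(1+gq)$. A property is *generic* if it holds on a dense $G_\delta$ set.

**Theorem 1.** *Let Assumption 1 hold.*

*(a) Among models (2.1) with $f,g,q$ bounded away from $0$ and $\infty$, the observed law determines the full law if and only if Assumption 2 holds.*

*(b) Suppose that, for $\mathbf u$ in some set $D$ of positive measure,*

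$$f(y\mid\mathbf u,z,\delta=1)\ \propto\ r_0(y)\,\lambda(y)^z\exp\{\boldsymbol\eta(\mathbf u)^\top\mathbf T(y)\}.$$

*Here $r_0$ and $\lambda$ are bounded away from $0$ and $\infty$, the vector $\mathbf T(y)$ is bounded with first coordinate $y$, and $\boldsymbol\eta(\mathbf U)$ has a Lebesgue density given $\mathbf U\in D$. Then Assumption 2 holds in each of the following cases:*

*(i) $\lambda(y)=e^{\tau y}$ with $\tau\neq0$;*

*(ii) $\lambda$ is continuously differentiable, $\lambda'(0)\ne0$, $\lambda(y)\neq\lambda(0)$ for $y>0$, and $r_0q$ has bounded variation.*

*(c) For every $q\in\mathcal T$ and $\Lambda>1$, the law $P_{r,g,q}$ satisfies Assumption 2 for generic $(r,g)\in S_\Lambda$.*

Case (i) covers canonical generalized linear models with an unspecified baseline. Any nonzero additive effect of the instrument then identifies every measurable tilt. Case (ii) lets the effect of the instrument be nonparametric too, and covers likelihood ratios with a continuous nonvanishing derivative. Either form is needed only on a subpopulation, and Algorithm 1 uses neither.

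The endpoint of the response range matters. Suppose that on the whole real line the nonrespondents follow $N(u+\tau z,1)$. Then the conditional mean of $\cos(2\pi Y/\tau)$ does not depend on $z$, so the tilt can be multiplied by $1+\frac12\cos(2\pi y/\tau)$ without violating (2.4).

To describe the length of the prediction set, we need two definitions.

**Definition 1.** For a density $\varphi$ on $[0,1]$, let $\ell(\varphi)$ be the least measure of a set with mass at least $1-\alpha$. Let $\ell_K(\varphi)$ be the same minimum over unions of at most $K$ intervals. For $\varphi=f(\cdot\mid\mathbf x)$ we write $\ell(\mathbf x)$ and $\ell_K(\mathbf x)$. Thus $\ell(\mathbf x)$ is the HPD length.

**Definition 2.** The model $\mathcal Q$ is *regular at* $q\in\mathcal T$ if every sequence in $\mathcal Q$ that converges to $q$ in $d$ also converges in $L^1$.

A model that is relatively compact in $L^1$ is regular at every $q\in\mathcal T$, whether or not it contains $q$. Examples are the empty model and, by Helly's theorem, the exponential, monotone and unimodal tilts. Let

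$$\Delta_n=\Big|\int_{\widehat C(\mathbf X_{n+1})}f(y\mid\mathbf X_{n+1})\,dy-(1-\alpha)\Big|$$

be the coverage error, conditional on both the data and the new covariates.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\mathcal Q$ be regular at the true tilt $q$. Then Algorithm 1 has the following properties.*

*(a) $\mathbb E\Delta_n\to0$.*

*(b) $\mathbb E\{|\widehat C(\mathbf X_{n+1})|-\ell_{K_0}(\mathbf X_{n+1})\}_+\to0$.*

*(c) If $q\in\mathcal Q$, or if $\ell_{K_0}=\ell$ almost everywhere, then $\mathbb E\big||\widehat C(\mathbf X_{n+1})|-\ell(\mathbf X_{n+1})\big|\to0$. Suppose in addition that the HPD set is $C(\mathbf x)=\{y:f(y\mid\mathbf x)\ge t(\mathbf x)\}$, with equality only on a null set. Then $\mathbb P\{Y_{n+1}\in\widehat C(\mathbf X_{n+1})\,\triangle\,C(\mathbf X_{n+1})\}\to0$.*

Theorem 2 gives the two conclusions of Theorem 3 of Yi et al. (2026) without assuming a consistent propensity estimator. If the outcome density is unimodal, no working model is needed. In general, a wrong relatively compact model still gives the correct coverage. The bound $\Gamma$ does not appear in the conclusions, in contrast to sensitivity analysis.

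We next quantify the information in a binary instrument. Fix $\beta,\tau\ne0$ and a sufficiently large $A$. Let $\mathcal P_A$ contain the laws (2.1) in which $r$ and $g$ take values in $[1/A,A]$, are $A$-Lipschitz in $(\mathbf u,y)$, and satisfy

$$f(y\mid\mathbf u,z,\delta=1)\propto r_0(y)\exp\{(\beta u_1+\tau z)y\}\qquad\text{for }u_1\le1/A,$$

for some $r_0$. The tilt is any member of $\mathcal T$.

**Theorem 3.** *Let $v_n=\log\log n/\log n$. With the infimum taken over all procedures that output an interval,*

$$\inf_{\widehat C}\ \sup_{P\in\mathcal P_A}\mathbb E_P\Delta_n\ \asymp\ v_n.$$

*Algorithm 1 with $\mathcal Q=\emptyset$, $K_0=1$ and $J_n=\lceil n^{1/(p+3)}\rceil$ attains this rate, and its expected length is $\mathbb E\ell_1(\mathbf X)+O(v_n)$ uniformly over $\mathcal P_A$. The lower bound holds even if $g$ is known.*

The rate is slow because the inverse problem is severely ill-posed. However, the lower bound is proved with $g\equiv1$ known, in which case the continuous covariate $\mathbf U$ is itself an instrument. In terms of rates, nothing is lost by excluding only a binary variable.

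Finally, we ask whether regularity of the working model is necessary. Let $\mathcal P(\mathcal Q)$ be the set of laws that satisfy Assumptions 1 and 2 with tilt in $\mathcal Q$. A procedure, possibly randomized, is *valid* at a law if $\liminf_n\mathbb P\{Y_{n+1}\in\widehat C(\mathbf X_{n+1})\}\ge1-\alpha$. It is *efficient* if $\limsup_n\mathbb E|\widehat C(\mathbf X_{n+1})|\le\mathbb E\ell(\mathbf X)$.

**Theorem 4.** *Let $\mathcal Q\subset\mathcal R\subset\mathcal T$ be arbitrary. A procedure that is valid on $\mathcal P(\mathcal R)$ and efficient on $\mathcal P(\mathcal Q)$ exists if and only if $\mathcal Q$ is regular at every $q\in\mathcal R$. In that case Algorithm 1 is such a procedure. Moreover:*

*(a) for $\mathcal R=\mathcal T$, the condition holds if and only if $\mathcal Q$ is relatively compact in $L^1$;*

*(b) for $\mathcal R=\mathcal Q$, it holds if and only if some estimator of $\pi$ is $L^1$-consistent at every law in $\mathcal P(\mathcal Q)$.*

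These requirements are pointwise, with no uniformity and no rate. Even so, the condition fails for the class of all smooth tilts. It also fails for the one-parameter family $q\propto2+\sin(\gamma y)$, $\gamma\ge0$, when $\Gamma\ge3$. Hence a correctly specified and identified Shao–Wang model need not admit a consistent propensity estimator if $g$ and the outcome law are left free.

The last theorem measures the loss of coverage. It also shows that the bound $\Gamma$ cannot be dropped from Theorem 2.

**Theorem 5.** *Fix $g_0>0$ and $\xi>0$.*

*(a) Let $q_m,q\in\mathcal T$ satisfy $d(q_m,q)\to0$, and let $\varphi_m$ be the density proportional to $(1+g_0q_m)/(1+g_0q)$. Suppose a procedure is efficient at every law in $\mathcal P(\{q_1,q_2,\dots\})$ whose $r$ and $g$ are infinitely differentiable. Then, at some law in $\mathcal P(\{q\})$,*

$$\liminf_n\mathbb P\{Y_{n+1}\in\widehat C(\mathbf X_{n+1})\}\le\liminf_m\ell(\varphi_m)+\xi.$$

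*(b) Suppose $\limsup_n\mathbb E|\widehat C(\mathbf X_{n+1})|\le\mathbb E\ell_1(\mathbf X)$ at every law that satisfies Assumptions 1 and 2 for some finite $\Gamma$. Then, at some law in $\mathcal P(\{1\})$, the lower limit of the coverage is at most $\{1-\alpha(1+g_0)\}_++\xi$.*

*In both parts, such laws are generic near the law with uniform $(\mathbf X,Y)$ and $g\equiv g_0$.*

For example, take $\alpha=0.1$, $\Gamma=10$, $q\equiv1$ and $g_0=2/3$, so that 40% of responses are missing. Let $q_m$ be smoothed square waves of increasing frequency between $1/\Gamma$ and $\Gamma$, with $\ell(\varphi_m)\to1-0.1/0.64$. Any method that attains the HPD length at all smooth laws then has coverage below 85% for infinitely many $n$. This happens at one fixed, identified law whose responses are missing at random.

## 4. Discussion

The parametric tilt in the Shao–Wang model has served three purposes. For identification, it can be replaced by a continuous covariate. For conditional coverage with short intervals, it can be replaced by a bound. For the HPD length, what is needed is exactly the regularity in Theorem 4.

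Some limits remain. We keep the product form of the odds, and some restriction of this kind is unavoidable, since a binary instrument gives only two equations at each $\mathbf u$. The response is bounded. The guarantees are asymptotic; with an unknown nonparametric propensity, informative finite-sample guarantees are unavailable even under missingness at random (Yang et al., 2024). Theorem 3 also shows that convergence can be slow, so a credible parametric tilt remains valuable in moderate samples. Rates under shape restrictions, and numerical performance, are not studied here.

## Supplementary Materials

Throughout, $c$ and $C$ denote positive constants that may change from line to line.

### S1. Proof of Theorem 1

**Part (a).** Any pair $(g',q')$ with the same observed law and $\int q'=1$ satisfies $Bq'=0$. Assumption 2 gives $q'=q$, and then (2.2) gives $g'=g$.

Conversely, let $Bh=0$ with $h$ bounded and not a multiple of $q$. Subtracting a multiple of $q$, we may assume $\int h=0$. For small $\varepsilon>0$, the function $q'=q+\varepsilon h$ is bounded away from zero. Since $Bq'=0$, the function $g'=a/\langle r,q'\rangle$ does not depend on $z$. The law $P_{r,g',q'}$ has the same observed law and a different propensity.

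**Part (b).** Let $h=vq$ be a bounded solution of (2.4), and put $s=r_0q$. We must show that $v$ is constant. By (2.4),

$$\int\lambda vs\,e^{\boldsymbol\eta^\top\mathbf T}\int s\,e^{\boldsymbol\eta^\top\mathbf T}=\int vs\,e^{\boldsymbol\eta^\top\mathbf T}\int\lambda s\,e^{\boldsymbol\eta^\top\mathbf T}\tag{S1}$$

for $\boldsymbol\eta$ in a set of positive Lebesgue measure. Both sides are real analytic, so (S1) holds for all $\boldsymbol\eta$. Take $\boldsymbol\eta=(\theta,0,\dots,0)$.

*Case (i).* Let $F(\theta)$ be the mean of $v$ under the density proportional to $s(y)e^{\theta y}$. Then (S1) says that $F(\theta+\tau)=F(\theta)$. Also,

$$|F'(\theta)|=|\mathrm{Cov}_\theta\{v(Y),Y\}|\le2\|v\|_\infty\,\mathbb E_\theta Y\to0\qquad\text{as }\theta\to-\infty.$$

Since $F'$ is periodic, it vanishes, and $F$ equals a constant $F_0$. Thus $(v-F_0)s$ has zero Laplace transform, and $v=F_0$.

*Case (ii).* By uniqueness of the Laplace transform, (S1) gives

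$$(\lambda vs)*s=(vs)*(\lambda s).$$

We use this identity on $[0,1]$ only, and restrict all convolutions to that interval. It is preserved by affine changes of $\lambda$. We may therefore assume $\lambda(0)=0$, $\lambda'(0)=1$ and $\lambda>0$ on $(0,1]$. We take $s$ right-continuous and scale it so that $s(0)=1$.

*Step 1: reduction to a Volterra equation.* Let $\iota$ be the unit mass at $0$. Then $s=1*(\iota+\nu)$ for a finite signed measure $\nu$ on $(0,1]$. For large $\sigma$ we have $\int e^{-\sigma y}d|\nu|<1$. The Neumann series therefore gives a convolution inverse $\iota+\nu'$ of $\iota+\nu$, where $\nu'$ is finite and has no atom at $0$. Put

$$\kappa=(\lambda's\,dy+\lambda\,d\nu)*(\iota+\nu').$$

The first factor is the derivative of $\lambda s$, so $\kappa*s=\lambda s$. Hence $\{\lambda vs-\kappa*(vs)\}*s=0$. Convolving with $\iota+\nu'$ and differentiating shows that the expression in braces vanishes. Therefore, for every constant $v_0$, the function $w=v-v_0$ satisfies

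$$\lambda sw=\kappa*(sw)\quad\text{almost everywhere}.\tag{S2}$$

As $y\to0$, we have $\lambda'(y)s(y)\to1$, $\lambda(y)=O(y)$ and $(|\nu|+|\nu'|)([0,y])\to0$. So the measure $\varrho=\kappa-dy$ satisfies $|\varrho|([0,y])=o(y)$.

*Step 2: $v$ is constant near $0$.* Let $V(t)=t^{-1}\int_0^tv$ and $\omega=|v-V|$. By (S2),

$$t\{v(t)-V(t)\}=tw(t)-\int_0^tw=(t-\lambda s)w+1*\{(s-1)w\}+\varrho*(sw).$$

Taking $L^1$ norms on $[0,y]$ gives $\int_0^yt\,\omega(t)\,dt\le o(y)\int_0^y|w|$, where the factor $o(y)$ does not depend on $v_0$.

Choose $v_0=V(y)$. Since $|V'(t)|=\omega(t)/t$, we have $|w(t)|\le\omega(t)+\int_t^y\omega(t')\,dt'/t'$, and so $\int_0^y|w|\le2\int_0^y\omega$. Hence there is $y_0>0$ such that

$$\int_0^yt\,\omega(t)\,dt\le\frac y8\int_0^y\omega\qquad\text{for all }y\le y_0.$$

Let $M=\sup_{y\le y_0}y^{-1}\int_0^y\omega$, which is finite because $v$ is bounded. For $y\le y_0$,

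$$\int_0^y\omega\le\int_0^{y/2}\omega+\frac2y\int_0^yt\,\omega(t)\,dt\le\frac34My.$$

Thus $M=0$, and $v$ is constant on $[0,y_0]$.

*Step 3: propagation.* Let $v_0$ be that constant. Let $[0,t_0]$ be the largest interval on which $w=0$ almost everywhere, so that $t_0>0$. If $t_0<1$, then (S2) gives, for small $\varepsilon$,

$$\Big(\min_{[t_0,1]}\lambda\Big)\int_{t_0}^{t_0+\varepsilon}|sw|\le|\kappa|([0,\varepsilon])\int_{t_0}^{t_0+\varepsilon}|sw|.$$

The minimum is positive and $|\kappa|([0,\varepsilon])\to0$. So $w$ vanishes beyond $t_0$, a contradiction. Hence $v=v_0$ on $[0,1]$.

**Part (c).** Change $r$ on a thin slab $\{u_1<\zeta\}$ to

$$r(\mathbf x,y)=\exp\{t(u_1+z)y\},\qquad t>0\text{ small}.\tag{S3}$$

By case (i), the resulting law satisfies Assumption 2 for every tilt. This proves denseness.

Assumption 2 fails exactly when $(r,g)$ lies in one of the sets $N_j$, $j\ge1$, defined by the existence of a solution $h$ of (2.4) with $|h|\le1$, $\int h=0$ and $\sup_t|\int_0^th|\ge1/j$. Each $N_j$ is closed. Indeed, let $r_m\to r$ in $L^1$ with solutions $h_m$, and pass to a subsequence with $h_m\to h$ weak*. Then $\langle r_m,h_m\rangle\to\langle r,h\rangle$ and $\langle r_m,q\rangle\to\langle r,q\rangle$ boundedly in $L^1$, and the primitives of $h_m$ converge uniformly. So $h$ is such a solution for $r$. The complement of $\bigcup_jN_j$ is therefore a $G_\delta$ set. ∎

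### S2. Proof of Theorem 2

Let $e_n(\mathbf x)=\|\widehat r(\mathbf x,\cdot)-r(\mathbf x,\cdot)\|_1+|\widehat a(\mathbf x)-a(\mathbf x)|$ and $\bar e_n=\int e_n$. The histogram bias tends to zero, and the stochastic error has mean $O\{(J_n^{p+1}/n)^{1/2}\}$. By McDiarmid's inequality, $\bar e_n\to0$ almost surely. We work on this event. The statements about expectations then follow by bounded convergence.

Let $f_{q'}$ denote (2.5) with the true $(r,a)$ and the tilt $q'$. The true denominators in $b$ and in (2.5) are bounded below, uniformly over $\mathcal T$. The estimated ratios are always probabilities or probability densities. Hence

$$\sup_{q'\in\mathcal T}\|(\widehat B-B)q'\|_1\le C\bar e_n,\qquad\|\widetilde f(\cdot\mid\mathbf x)-f_{\widetilde q}(\cdot\mid\mathbf x)\|_1\le Ce_n(\mathbf x).$$

*Step 1: $d(\widetilde q,q)\to0$.* Let $\Pi_nq\in\mathcal T$ be the bin average of $q$. By the definition of $\widetilde q$,

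$$\|B\widetilde q\|_1\le C\bar e_n+\|B(\Pi_nq-q)\|_1\to0.\tag{S4}$$

By dominated convergence, every weak* limit point $q'\in\mathcal T$ of $\widetilde q$ has $Bq'=0$. Assumption 2 gives $q'=q$.

*Step 2: control on unions of $K_n$ intervals.* Let $\|h\|_{[K]}$ be the supremum of $|\int_Eh|$ over unions $E$ of at most $K$ intervals. Then $\|q'-q''\|_{[K]}\le2Kd(q',q'')$. We claim that $\|\widetilde q-q\|_{[K_n]}\to0$.

If $\mathcal Q$ is empty or $d(q,\mathcal Q)>0$, then $K_n$ is bounded and the claim follows from Step 1. Otherwise $\rho_n\to0$ and $K_n\to\infty$. Choose $\widehat q\in\mathcal Q$ with $d(\widehat q,\widetilde q)\le\rho_n$. Then $d(\widehat q,q)\to0$, so $\|\widehat q-q\|_1\to0$ by regularity. Consequently

$$\|\widetilde q-q\|_{[K_n]}\le2K_n\rho_n+\|\widehat q-q\|_1\to0.$$

*Step 3: transfer to the conditional density.* Let $\varepsilon_n(\mathbf x)=\|\widetilde f(\cdot\mid\mathbf x)-f(\cdot\mid\mathbf x)\|_{[K_n]}$. From (2.5),

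$$f_{q'}-f_q=\frac{a}{(\langle r,1\rangle+a)\langle r,q'\rangle}\Big\{r(q'-q)-\frac{rq}{\langle r,q\rangle}\langle r,q'-q\rangle\Big\},$$

and therefore

$$\varepsilon_n(\mathbf x)\le Ce_n(\mathbf x)+C\|r(\mathbf x,\cdot)(\widetilde q-q)\|_{[K_n]}.\tag{S5}$$

Let $r_J$ be the average of $r$ over $J$ equal bins in $y$. The last norm is at most

$$\Gamma\|r(\mathbf x,\cdot)-r_J(\mathbf x,\cdot)\|_1+J\|r\|_\infty\|\widetilde q-q\|_{[K_n]}.$$

Letting $n\to\infty$ and then $J\to\infty$ gives $\int\varepsilon_n\to0$.

*Step 4: coverage and length.* We use the following *enlargement property*. If a density is at least $c$, a union of $K$ intervals can be widened by total length at most $\varepsilon/c$ so that it gains mass $\varepsilon$ or becomes $[0,1]$. The same holds for measurable sets.

Apply this under $f(\cdot\mid\mathbf x)$, first to the oracle union of $K_n$ intervals and then to $\widehat C(\mathbf x)$. We obtain

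$$\Delta_n\le\varepsilon_n(\mathbf X_{n+1}),\qquad\big||\widehat C(\mathbf x)|-\ell_{K_n}(\mathbf x)\big|\le C\varepsilon_n(\mathbf x).\tag{S6}$$

This proves (a) and (b). Approximating measurable sets by finite unions of intervals and enlarging them shows that $\ell_K\downarrow\ell$. If $q\in\mathcal Q$ then $K_n\to\infty$, and if $\ell_{K_0}=\ell$ then $\ell_{K_n}=\ell$. This gives the first claim of (c).

For the second claim, write at each $\mathbf x$

$$\int_{\widehat C\triangle C}|f-t|\,dy=t\,(|\widehat C|-|C|)-\Big(\int_{\widehat C}f-\int_Cf\Big).$$

The right side tends to zero in mean, and $|f-t|>0$ almost everywhere. So the probability of the symmetric difference tends to zero. ∎

### S3. Proof of Theorem 3

Constants in this section are uniform over $\mathcal P_A$. The upper bound rests on a quantitative form of Theorem 1(b)(i).

**Lemma S1.** *Let $|h|\le\Gamma$, $\int h=0$ and $\|Bh\|_1\le k^{-k}$ for an integer $k\ge1$. Then $\sup_t|\int_0^th|\le C/k$.*

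*Proof.* We may assume that $k$ is large.

*Step 1: an extrapolation inequality.* Let $\Phi(\theta)=\int_0^2e^{\theta y}w(y)\,dy$ with $\|w\|_1\le C$. Let $I\subset[-\rho,\rho]$ be an interval, and let $\rho\le R\le j/12$ for an integer $j$. For complex $|\theta|\le R$,

$$|\Phi(\theta)|\le\Big(\frac{C_0R}{|I|}\Big)^j\Big\{\frac1{|I|}\int_I|\Phi|+C\Big(\frac{6\rho}j\Big)^j\Big\}+C\Big(\frac{6R}j\Big)^j,\tag{S7}$$

where $C_0$ is an absolute constant. Indeed, the Taylor polynomial $P$ of degree $j-1$ has error at most $C(6|\theta|/j)^j$. It satisfies Nikolskii's inequality $\sup_I|P|\le Cj^2|I|^{-1}\int_I|P|$ and Bernstein's inequality $\sup_{|\theta|\le R}|P|\le(10R/|I|)^j\sup_I|P|$ (DeVore and Lorentz, 1993, Chapter 4). Together these give (S7).

*Step 2: approximate periodicity.* Take $r_0(y)=r(\mathbf 0,0,y)$, and define

$$H(\theta)=\int e^{\theta y}hr_0,\qquad Q(\theta)=\int e^{\theta y}qr_0,\qquad F=H/Q.$$

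Let $\Phi(\theta)=H(\theta+\tau)Q(\theta)-H(\theta)Q(\theta+\tau)$. For $u_1\le1/A$ we have $|Bh(\mathbf u)|\ge c|\Phi(\beta u_1)|$. So $\int_I|\Phi|\le Ck^{-k}$ on a fixed interval $I$. After shifting $I$ if necessary, we may assume $\tau>0$.

Apply (S7) with $j=k$ and $R=c_1k$, where $c_1$ is small. It gives $|\Phi|\le Ce^{-k}$ on $[-R,0]$. Since $Q\ge c/k$ on $[-R,\tau]$, the difference $\nabla F(\theta)=F(\theta+\tau)-F(\theta)$ satisfies

$$|\nabla F|\le Ck^2e^{-k}\qquad\text{on }[-R,0].\tag{S8}$$

*Step 3: $F$ is nearly constant.* Let $\sigma\ge1$ and $|\theta+\sigma|\le c_2\sigma$, with $c_2\le1/2$. Then

$$Q(-\sigma)\ge c/\sigma,\qquad|Q(\theta)-Q(-\sigma)|\le Cc_2/\sigma,\qquad|H(\theta)|\le C/\sigma.$$

For small $c_2$, the function $F$ is therefore analytic and bounded by $C$ on this disc. Cauchy's estimate gives $|F^{(j)}|\le Cj!\,(c_2R/2)^{-j}$ on $[-R,-R/2]$.

Let $M=\lfloor c_3k\rfloor$ with $c_3$ small, and let $\theta\in[-R,-R+\tau]$. The nodes $\theta,\theta+\tau,\dots,\theta+M\tau$ lie in $[-R,-R/2]$. Differentiating Newton's interpolation formula at $\theta$ gives

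$$\Big|F'(\theta)-\frac1\tau\sum_{j=1}^M\frac{(-1)^{j-1}}j\nabla^jF(\theta)\Big|\le C\tau^MM!\,(c_2R/2)^{-M-1}\le Ce^{-M}.$$

By (S8), the sum is at most $C2^Mk^2e^{-k}$. Hence $|F'|\le Ce^{-ck}$ on $[-R,-R+\tau]$. Put $F_0=F(-R)$ and apply (S8) at most $R/\tau$ times. This shows that $|F-F_0|$, and hence $|H-F_0Q|$, is at most $Ce^{-c_4k}$ on $[-R,0]$.

*Step 4: inversion.* Apply (S7) to $H-F_0Q$ with $j=\lfloor c_5k\rfloor$, radius $R'=c_6j$ and $I=[-R',0]$, where $c_5$ and $c_6$ are small. It follows that the Fourier transform of $w=(h-F_0q)r_0$ is at most $Ce^{-j}$ in modulus on $[-R',R']$.

Let $\psi$ be a probability density with first absolute moment $O(1/R')$ and Fourier transform supported in $[-R',R']$. Then $\|w*\psi\|_\infty\le CR'e^{-j}$. Since $w$ is bounded, $|\int_0^t(w-w*\psi)|\le C/R'$. Thus $\sup_t|\int_0^tw|\le C/k$.

As $1/r_0$ is Lipschitz, integration by parts gives the same bound for $h-F_0q$. Taking $t=1$ gives $|F_0|\le C/k$, and the lemma follows. ∎

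**Upper bound.** With the stated $J_n$, the Lipschitz conditions give $\mathbb E\bar e_n\le Cn^{-1/(p+3)}$. Integration by parts gives

$$\|r(\mathbf x,\cdot)(q'-q)\|_{[1]}\le Cd(q',q),$$

and $d(\Pi_nq,q)\le\Gamma/J_n$. So (S4) yields $\mathbb E\|B\widetilde q\|_1\le Cn^{-1/(p+3)}$.

Let $k$ be the largest integer with $k^k\le n^{1/(2p+6)}$, so that $k\asymp1/v_n$. Markov's inequality and Lemma S1, with $h=\widetilde q-q$, give $\mathbb Ed(\widetilde q,q)\le Cv_n$. Both claims now follow from (S5) and (S6).

**Lower bound.** Let $g\equiv1$ and $r(\mathbf x,y)=\exp\{(\beta u_1+\tau z)y\}$. Write $y=(1-\cos\phi)/2$ with $\phi\in[0,\pi]$, and put $h_m(y)=\sin\{(m+1)\phi\}$. By orthogonality of the Chebyshev polynomials of the second kind, $h_m$ is orthogonal to all polynomials of degree below $m$.

Let $M=\lceil3/v_n\rceil$ and $M\le m<2M$. For large $n$, Taylor expansion gives $|\langle r,h_m\rangle|\le C^m/m!\le n^{-2}$. Let $P_0=P_{r,1,1}$, and let $P_m$ have the tilt $1+(1-\Gamma^{-1})h_m$ instead. These laws belong to $\mathcal P_A$. The observed laws of $n+1$ subjects under $P_0$ and $P_m$ are within $O(1/n)$ in total variation.

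Fix $\mathbf x$ and an interval $E$, and let $\mathrm{err}_m$ be its conditional coverage error under $P_m$. We claim that

$$\mathrm{err}_0+\frac1M\sum_{m=M}^{2M-1}\mathrm{err}_m\ge\frac cM.\tag{S9}$$

If $|E|\notin[c',1-c']$ for a small $c'>0$, then $\mathrm{err}_0\ge c$ and (S9) holds. Otherwise we use

$$\mathrm{err}_0+\mathrm{err}_m\ge c\Big|\int_Erh_m\Big|-Cn^{-2}.$$

Let $\phi_1<\phi_2$ correspond to the endpoints of $E$, and let $W(\phi)=r(\mathbf x,y)\sin(\phi)/2$. Two integrations by parts give

$$(m+1)\int_Erh_m=W(\phi_1)\cos\{(m+1)\phi_1\}-W(\phi_2)\cos\{(m+1)\phi_2\}+O(1/M).$$

At least one endpoint $\phi_i$ is bounded away from $0$ and $\pi$, and $\phi_2\pm\phi_1$ are bounded away from multiples of $2\pi$. Multiply by $\cos\{(m+1)\phi_i\}$ and average over $m$. The result is $\pm W(\phi_i)/2+O(1/M)$, with $W(\phi_i)\ge c$. This proves (S9).

Now take $E=\widehat C(\mathbf X_{n+1})$ and integrate (S9) under $P_0$. Changing the measure to $P_m$ in each term costs $O(1/n)$. Hence $\sup_P\mathbb E_P\Delta_n\ge cv_n$. ∎

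### S4. Proofs of Theorems 4 and 5

The next lemma shows that fast oscillation in $\mathbf U$ lets laws with tilt $q$ imitate a law with another tilt.

**Lemma S2.** *Fix a tilt $q$, a nonempty open set $O\subset S_\Lambda$ and a number $\gamma$. Let $T_n\in[0,1]$ be statistics of the observed data of $n+1$ subjects. Suppose every nonempty open $G\subset O$ contains a pair $(\bar r,g)$, with values in a compact subset of $(1/\Lambda,\Lambda)$, that has the following property. For each $\varepsilon>0$ there are a function $r$ and a bounded positive $q'$ such that*

$$\|r-\bar r\|_\infty\le\varepsilon,\qquad\|\langle r,q'-q\rangle\|_\infty\le\varepsilon,\qquad\limsup_n\mathbb E_{r,g,q'}T_n<\gamma.$$

*Then, for generic $(r,g)\in O$, the law $P_{r,g,q}$ satisfies Assumption 2 and $\liminf_n\mathbb E_{r,g,q}T_n\le\gamma$.*

*Proof.* Let $O_N$ be the set of pairs in $O$ with $\mathbb E_{r,g,q}T_n<\gamma$ for some $n\ge N$. It is open, because the observed density is $L^1$-continuous in $(r,g)$. By Baire's theorem and Theorem 1(c), it suffices to show that $O_N$ meets every nonempty open $G\subset O$.

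Take $(\bar r,g)\in G$ as in the hypothesis. Choose $\eta>0$ so that every pair within uniform distance $2\eta$ of it belongs to $G$. Take $r$ and $q'$ for $\varepsilon=\min(\eta,\eta^2/\Lambda)$, and put $e=g\langle r,q'-q\rangle$, so that $|e|\le\eta^2$. With $\sigma_j(\mathbf u)=\operatorname{sign}\sin(2\pi ju_1)$, define

$$r_j(\mathbf x,y)=r(\mathbf x,y)+\sigma_j(\mathbf u)e(\mathbf x)/\eta,\qquad g_j=g+\eta\sigma_j.$$

Then $(r_j,g_j)\in G$. Since $\int q=1$ and $\sigma_j^2=1$ almost everywhere,

$$g_j\langle r_j,q\rangle=g\langle r,q'\rangle+\sigma_j\{\eta\langle r,q\rangle+ge/\eta\}.$$

As $\sigma_j\to0$ weak*, the observed density of $P_{r_j,g_j,q}$ converges weak* to that of $P_{r,g,q'}$. These densities are uniformly bounded, and product functions span a dense subspace of $L^1$. So their $(n+1)$-fold products also converge weak*, and

$$\mathbb E_{r_j,g_j,q}T_n\to\mathbb E_{r,g,q'}T_n\qquad\text{as }j\to\infty,\text{ for each fixed }n.$$

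Choose $n\ge N$ for which the limit is below $\gamma$, and then choose $j$ large. ∎

**Proof of Theorem 5.** In part (b), let $q\equiv1$. Put $r_*=1/(1+g_0q)$, and take $\Lambda$ so large that $(r_*,g_0)\in S_\Lambda$. Let $O$ be the ball of radius $\xi$ around this pair. It suffices to prove the bounds for small $\xi$ with $C\xi$ in place of $\xi$, where $C$ does not depend on $\xi$.

For $(r,g)\in O$, the joint density of $P_{r,g,q}$ is within $C\xi$ of the uniform density in $L^1$. Hence

$$\mathbb P\{Y_{n+1}\in\widehat C(\mathbf X_{n+1})\}\le\mathbb ET_n+C\xi,\tag{S10}$$

where $T_n$ is $|\widehat C(\mathbf X_{n+1})|$, averaged over any randomization.

*Part (a).* Every nonempty open $G\subset O$ contains an infinitely differentiable pair $(r,g)$ with values in a compact subset of $(1/\Lambda,\Lambda)$ and with the form (S3) on a slab. All the laws $P_{r,g,q_m}$ then satisfy Assumption 2. Integration by parts gives $\|\langle r,q_m-q\rangle\|_\infty\to0$.

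The joint density of $P_{r,g,q_m}$ is within $C\xi$ of $\varphi_m(y)$ in $L^1$. Efficiency and the enlargement property give

$$\limsup_n\mathbb E_{r,g,q_m}T_n\le\ell(\varphi_m)+C\xi.$$

Apply Lemma S2 with $\bar r=r$, with $q'=q_m$ for a suitable large $m$, and with $\gamma=\liminf_m\ell(\varphi_m)+(C+1)\xi$. The claim follows from (S10).

*Part (b).* Put $\pi_0=1/(1+g_0)$. Given $G$, take a pair in $G$ with values in a compact subset of $(1/\Lambda,\Lambda)$. Set its first component to $1$ on $\{u_1<\zeta\}$. Then replace its values for $y<\zeta$ by their average over $y\in[\zeta,1]$. For small $\zeta<\xi$, the resulting pair $(\bar r,g)$ is still in $G$. The tilt

$$q'=\xi+(1-\xi)\zeta^{-1}\mathbb I_{[0,\zeta)}$$

satisfies $\langle\bar r,q'-1\rangle=0$.

Let $r$ equal (S3) on the slab and $\bar r$ elsewhere. Then $P_{r,g,q'}$ satisfies Assumption 2, and $\|\langle r,q'-1\rangle\|_\infty\le2\|r-\bar r\|_\infty$. By the choice of $t$, this is arbitrarily small, and in particular below $\xi$.

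Under $P_{r,g,q'}$, the conditional probability of $[0,y]$ for $y\ge\xi$ differs from $\pi_0y+1-\pi_0$ by at most $C\xi$ in mean over $\mathbf X$. The conditional density is bounded below by a constant that depends only on $\Lambda$. Taking $y=\max(\xi,1-\alpha/\pi_0)$ and enlarging gives

$$\mathbb E\ell_1(\mathbf X)\le(1-\alpha/\pi_0)_++C\xi.$$

Lemma S2 and (S10) complete the proof. ∎

**Proof of Theorem 4.** Sufficiency follows from Theorem 2.

For necessity, suppose $\mathcal Q$ is not regular at some $q\in\mathcal R$. Then there are $q_m\in\mathcal Q$ with $d(q_m,q)\to0$ and $\|q_m-q\|_1\ge\varepsilon>0$. Take $g_0=1$. The normalizing constant of $\varphi_m$ tends to one, so $\liminf_m\|\varphi_m-1\|_1\ge\varepsilon/(1+\Gamma)$.

For a density $\varphi$, let $L(t)$ be the least measure of a set with mass at least $t$. By the Neyman–Pearson lemma, $t-L(t)$ is concave and nonnegative on $[0,1]$. At $t=\int_{\{\varphi>1\}}\varphi$ it is at least $\|\varphi-1\|_1/2$. Concavity gives

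$$\ell(\varphi)\le1-\alpha-\tfrac12\min(\alpha,1-\alpha)\|\varphi-1\|_1.$$

Thus $\liminf_m\ell(\varphi_m)<1-\alpha$. By Theorem 5(a), a procedure that is efficient on $\mathcal P(\mathcal Q)$ is not valid on $\mathcal P(\{q\})$.

*Part (a).* If $\mathcal Q$ is relatively compact in $L^1$, every $L^1$ limit point of a $d$-convergent sequence equals its $d$-limit. So $\mathcal Q$ is regular everywhere. The converse holds because every sequence in $\mathcal T$ has a $d$-convergent subsequence.

*Part (b).* Suppose $\mathcal Q$ is regular at each of its members. The estimator $\widehat q$ in Step 2 of Section S2 is then $L^1$-consistent. The estimator $\widehat g(\mathbf u)=\widehat a(\mathbf u,1)/\langle\widehat r,\widehat q\rangle(\mathbf u,1)$, set to zero where undefined, converges to $g$ in measure. Hence $1/(1+\widehat g\widehat q)$ is $L^1$-consistent for $\pi$.

Conversely, suppose regularity fails at $q\in\mathcal Q$, with $q_m$ as above, and let $\widehat\pi_n\in[0,1]$ be consistent on $\mathcal P(\mathcal Q)$. Repeat the proof of Theorem 5(a) with

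$$T_n=1-\|\widehat\pi_n-(1+q)^{-1}\|_1.$$

At the laws $P_{r,g,q_m}$, we have $\lim_n\mathbb ET_n\le1-\varepsilon/(1+\Gamma)^2+C\xi$. Lemma S2 gives $(r,g)\in O$ with $P_{r,g,q}\in\mathcal P(\mathcal Q)$ and

$$\liminf_n\mathbb E_{r,g,q}T_n\le1-\varepsilon/(1+\Gamma)^2+(C+1)\xi.$$

Consistency at this law requires $\lim_n\mathbb ET_n\ge1-C\xi$. For small $\xi$, this is a contradiction. ∎
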